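# SUBTOURS AND AN EXACTNESS THRESHOLD FOR THE STACKER CRANE PROBLEM WITH RANDOM SHORT JOBS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Stacker Crane Problem (SCP) on an $L\times L$ grid with $n$ independent jobs, each uniformly distributed over the pairs of distinct vertices at distance at most $d$. Such instances have been observed to become easier as $n$ or $d$ grows. We prove two limit laws that quantify this behavior.

First, let $(L/d)^2\ll n\ll L^2$ and $d\le L/\ln^6L$. An optimal assignment of destinations to origins, with ties broken independently of how the jobs pair them, then has with high probability $(1.10\ldots+o(1))(L/d)^2$ subtours. The leading term does not depend on $n$, and the relative gap of the assignment bound tends to zero.

Second, let $\ln^3L\le d=o(L)$ and $n\ge L^2$. The linear relaxation of the SCP then becomes a complete description of the SCP polyhedron at $n\sim\frac12L^2\ln(L/d)$. We find the limiting probability in the critical window, and show that it is the same with and without the connectivity inequalities.

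**Key Words:** Stacker Crane Problem, probabilistic analysis, subtours, polyhedral description, sharp threshold.

## 1 Introduction

In the Stacker Crane Problem (SCP), a vehicle of unit capacity has to perform a set of jobs, each of which moves a load from an origin to a destination. The loaded travel is the same in every tour, so the quantity to be minimized is the empty travel. If the tour is allowed to break into several subtours, the problem reduces to a minimum cost flow problem.

The SCP is due to Frederickson, Hecht, and Kim [10]. One of their heuristics solves this relaxation and joins the subtours with a doubled tree. The problem is NP-hard even on trees (Frederickson and Guan [9]). It is polynomially solvable on paths and cycles (Atallah and Kosaraju [1]) and on any fixed topology (Chen, Shi, and Xu [5]). Srour and van de Velde [14] examined its practical difficulty by statistical methods.

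Ávila, Corberán, Plana, and Sanchis [2] studied the SCP polyhedron and tested a branch-and-cut algorithm on grids with random jobs of length at most $d$. They noticed that the difficulty is reflected by the number of components of the first LP solution, rather than by the number of components formed by the jobs. In two of their instances, with $d=3$ and $d=8$, the jobs form 74 and 71 components, but the LP solutions have 17 and 5. In a denser instance the jobs form 41 components and the LP solution is connected. This suggests two questions. How many subtours does the flow relaxation leave? How many jobs are needed for it to be exact?

The probabilistic results that we know of concern models without a bound on the job length. Karp [12] based his patching algorithm for the Asymmetric Traveling Salesman Problem on the fact that, for independent and identically distributed costs, the optimal assignment is a uniform permutation and has about $\ln n$ cycles. Treleaven, Pavone, and Frazzoli [15] used the same property for the Euclidean SCP with destinations independent of origins. Coja-Oghlan, Krumke, and Nierhoff [6] gave a heuristic that is almost surely exact for random jobs on a tree. When jobs are short, a destination depends strongly on its origin, and the permutation is far from uniform.

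Here we answer both questions for an $L\times L$ grid and growing $d$.

- For $(L/d)^2\ll n\ll L^2$ and $d\le L/\ln^6L$, with ties broken independently of the pairing, the number of subtours is asymptotic to an explicit constant times $(L/d)^2$. In this range, doubling $d$ divides the number of subtours by four, while adding jobs leaves it unchanged to first order.
- For $\ln^3L\le d=o(L)$ and $n\ge L^2$, the flow relaxation starts to describe the SCP polyhedron at about $\frac12\ln(L/d)$ jobs per vertex. Adding all the connectivity inequalities does not move this threshold.

The form of our constant is familiar from spatial random permutations, where the frequency of $k$-cycles is governed by the return probability of a $k$-step random walk; see Betz and Ueltschi [3] and Elboim and Peled [7]. Mukherjee [13] gives related formulas for short cycles. Our permutation has a different law, since it is defined through an optimization problem, and we analyze it by the switching method (see Wormald [16]). The threshold proof follows the scheme of Erdős and Rényi [8] of identifying the last obstruction to disappear.

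Section 2 introduces the model. Section 3 deals with the subtours and the gap of sparse instances, and Section 4 with the polyhedron of dense instances. Section 5 discusses what remains open.

## 2 Problem definition and notation

Let $(V,E)$ be the grid graph on $V=\{1,\dots,L\}^2$, let $|u-v|$ be the Manhattan distance, and let
$$J=\{(u,v)\in V\times V:\ 1\le|u-v|\le d\}.$$
The random instance is $G=(V,E,A)$, where $A$ consists of $n$ jobs drawn independently and uniformly from $J$. This is the generator of [2], with jobs of length zero excluded. We place the depot at the origin of the first job.

The *R-sets* are the vertex sets of the connected components formed by the jobs. The remaining vertices are *non-required*. Let $b(i)$ be the number of jobs entering $i$ minus the number leaving it, and let $x_{ij}$ count the empty traversals of an edge from $i$ to $j$. The constraints in [2] are
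$$x(\delta^+(i))-x(\delta^-(i))=b(i),\qquad\forall i\in V,\tag{1}$$
$$x(\delta^+(S))\ge1,\qquad\forall S\in\mathcal S,\tag{2}$$
$$x\ge0,\tag{3}$$
where a set in $\mathcal S$ consists of at least one but not all of the R-sets, together with any non-required vertices.

The integer solutions are the *semitours*, and SCP$(G)$ is their convex hull. Let LP$(G)$ be the polyhedron defined by (1)–(3), and F$(G)$ the one defined by (1) and (3). Then
$$\mathrm{SCP}(G)\subseteq\mathrm{LP}(G)\subseteq\mathrm F(G),$$
and F$(G)$ is integral because it is a flow polyhedron. The initial relaxation of [2] lies between LP$(G)$ and F$(G)$. For unit edge costs, $z^*$ and $z_F$ denote the minimum costs over SCP$(G)$ and F$(G)$.

All limits are taken as $L\to\infty$, with $d=o(L)$, and *whp* means with probability tending to 1. Define
$$D=2d(d+1),\qquad\mu=\frac n{|J|},\qquad\lambda=\mu D,\qquad M=\lambda D,\qquad T=\frac nM .$$
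The number $\deg(u)$ of vertices $v$ with $(u,v)\in J$ lies between $D/4$ and $D$. It equals $D$ if $u$ is *interior*, that is, at distance at least $d$ from the border. Hence $|J|=(1-O(d/L))L^2D$. The parameter $\lambda\sim n/L^2$ is the number of jobs per vertex, $M$ is the number of origins within range of a typical vertex, and $T\sim L^2/D$.

A *partition of mesh $s$* is obtained by dividing each axis into intervals of between $s$ and $2s$ points. Its rectangles are called *cells* and have diameter less than $4s$. The letter $c$ denotes positive constants that may vary between occurrences.

We use the Chernoff and Berry–Esseen bounds and the method of factorial moments [11]. We also use the Efron–Stein inequality [4], $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ is obtained by redrawing the $i$th job.

## 3 Sparse instances

Except in Theorem 2(b), this section assumes
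$$\lambda\to0,\qquad M\to\infty,\qquad d\le L/\ln^6L.\tag{4}$$
The first two conditions say that $(L/d)^2\ll n\ll L^2$. They give $M\le D$ for large $L$, so $d\to\infty$ and $T\sim L^2/(2d^2)$. Put
$$\varepsilon=M^{-1/18},\qquad\eta=\varepsilon+d/L,\qquad k_0=\lceil\ln^3M\rceil .$$
By (4), $\eta=O(k_0^{-2})$.

The value $z_F$ is the minimum cost of assigning the $n$ destinations to the $n$ origins, where a job may be assigned to itself. We list the origins and the destinations in two independent random orders, and choose an optimal assignment by any rule that sees only these two lists.

Write the assigned pairs as $(v_i,u_i)$, $i=1,\dots,n$. The empty move from the destination $v_i$ to the origin $u_i$ is called *link $i$*. The job following it, called *job $i$*, is $(u_i,v_{\sigma(i)})$ for a permutation $\sigma$. The *subtours* are the cycles of $\sigma$. Let $\ell(i)$ be the length of the cycle containing $i$, let $C_k$ be the number of cycles of length $k$, and let $C=\sum_kC_k$. Routing the links along shortest paths gives an optimal point of F$(G)$ which, together with the jobs, has at most $C$ components.

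**Note 1** Given the two lists, $\sigma$ is uniformly distributed over the *admissible* permutations, those with $(u_i,v_{\sigma(i)})\in J$ for all $i$. Indeed, each admissible pairing of the lists arises from exactly $n!$ equally likely choices of the job sequence and the two orders.

Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and define
$$q_k=\Pr\big(|U_1+\dots+U_{k-1}|\le1\big),\qquad\kappa=\sum_{k\ge1}\frac{q_k^2}k\approx2.21 .$$
The first values of $q_k$ are $1,1,\frac34,\frac23$, and $q_k=O(k^{-1/2})$.

**Theorem 1** *Under (4), $C_k/T\to q_k^2/k$ in mean for every fixed $k$, and $C/T\to\kappa$ in mean. In particular, whp*
$$C=\Big(\frac\kappa2+o(1)\Big)\frac{L^2}{d^2}.$$

The proof requires four lemmas. In them, $I$ denotes a uniformly random link, independent of everything else. Note that $\sigma^l(I)$ is also uniform, for every $l$.

### Length of the links

The optimality of the assignment is used only through the following estimate.

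**Lemma 1** $\mathbb Ez_F=O(\varepsilon^3nd)$.

**Proof:** Take a partition of mesh $s=\lceil\varepsilon^3d\rceil$, so that $\mu s^4=\Theta(\varepsilon^{-6})$. For distinct cells $B,B'$, pair as many jobs from $B$ to $B'$ as possible with jobs from $B'$ to $B$, and let paired jobs follow each other. Let every other job follow itself. A job that is paired, or lies within one cell, costs at most $4s$. Any other job costs at most $d$.

The numbers of jobs in the two directions are binomial with the same mean $O(\varepsilon^{-6})$, so their expected absolute difference is $O(\varepsilon^{-3})$. There are $O(L^2d^2/s^4)=O(n\varepsilon^6)$ pairs of cells within range. The expected cost is therefore at most $4sn+O(\varepsilon^3nd)$. ♦

### Exchanging destinations

Two jobs $(u,v)$ and $(u',v')$ are *compatible* if $(u,v')\in J$ and $(u',v)\in J$. For $(u,v)\in J$, let $\psi(u,v)$ be $\mu$ times the number of elements of $J$ compatible with it. Then
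$$cM\le\psi(u,v)\le M.\tag{5}$$
For the lower bound, take $u'$ and $v'$ distinct, different from $u$ and $v$, and within distance $d/4$ of a middle vertex of a shortest $u$–$v$ path.

Put $\psi_i=\psi(u_i,v_{\sigma(i)})$. Let $N_i$ be the number of other jobs compatible with job $i$, and $N_i'$ the number of them lying outside its subtour. We call link $i$

- *typical* if $|N_i-\psi_i|\le\varepsilon\psi_i$,
- *crowded* if $N_i-N_i'\ge\psi_i/4$, which implies $\ell(i)\ge cM$, and
- *ordinary* if it is typical and not crowded.

Given one of the $n$ independent jobs, the number of others compatible with it is binomial with parameters $n-1$ and $\psi/n$. Since $\varepsilon^2M=M^{8/9}$, the Chernoff bound gives
$$\mathbb E\sum_{i\text{ not typical}}(1+N_i)=O(n/M^3).\tag{6}$$

Now define
$$X_k=\sum_{i:\,\ell(i)=k}\frac{N_i'}{\psi_i},\qquad Y_k=\sum_j\frac1{\psi(u_{\sigma^k(j)},v_{\sigma(j)})},$$
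where the second sum runs over the links $j$ with $\ell(j)>k$ for which jobs $j$ and $\sigma^k(j)$ are compatible. By (5), $Y_k=O(T)$ always.

**Lemma 2** *For every $k$, $\mathbb EX_k=\mathbb EY_k$. Moreover, for every 1-Lipschitz function $\varphi$,*
$$\mathbb E\big[(X_k-Y_k)\,\varphi(C_k/T)\big]=O(1).$$

**Proof:** Fix the lists. Consider a triple $(\sigma,i,j)$ in which $\sigma$ is admissible, $i$ lies on a cycle of length $k$, $j$ lies on another cycle, and jobs $i$ and $j$ are compatible. Exchanging $\sigma(i)$ and $\sigma(j)$ gives an admissible permutation $\tau$ in which the two cycles are merged and $\tau^k(j)=i$. Jobs $i$ and $j$ are again compatible in $\tau$.

Conversely, let $(\tau,j)$ index a term of $Y_k$. The same exchange, with $i=\tau^k(j)$, splits off a cycle of length $k$ containing $i$. This gives a bijection between the triples and the terms.

Since $\sigma(i)=\tau(j)$, the weight $1/\psi_i$ of a triple equals the corresponding term of $Y_k$. By Note 1, $\sigma$ and $\tau$ are equally likely, which proves the first claim. The exchange alters $C_k$ by at most 2, so the second expectation is at most $2\,\mathbb EY_k/T$ in absolute value. ♦

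Let $r_k=\Pr(|u_I-u_{\sigma^k(I)}|\le2d)$. Compatible jobs have origins within distance $2d$, and an ordinary link has $N_i'\ge\psi_i/2$. Hence, uniformly in $k$,
$$\mathbb E\,\#\{i\text{ ordinary}:\ \ell(i)=k\}\le2\,\mathbb EY_k=O(Tr_k).\tag{7}$$
No link with $\ell(i)\le k_0$ is crowded, so (6) and (7) give
$$\Pr(\ell(I)\le k)=O(k/M),\qquad1\le k\le k_0.\tag{8}$$

### Subtours as random walks

Fix a partition of mesh $s=\lceil\varepsilon d\rceil$. The *reference walk* starts at a uniform vertex of $V$ and takes independent steps, uniform on $\{t\in\mathbb Z^2:1\le|t|\le d\}$. We regard $\mathbb Z^2\setminus V$ as one more cell.

**Lemma 3** *For $1\le k\le k_0$, the sequence of cells containing $u_I,u_{\sigma(I)},\dots,u_{\sigma^k(I)}$ is within total variation distance $O(k\eta)$ of the corresponding sequence for the reference walk. The same holds jointly for two independent uniform links and two independent walks.*

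**Proof:** Call a pair of cells $(B,B')$ *full* if $B\times B'\subseteq J$. A job is *free* if its cells form a full pair, and *frozen* otherwise. A frozen job has length at most $4s$ or more than $d-8s$. Let $m(B,B')$ be the number of jobs from $B$ to $B'$, and let $m^+(B)$ and $m^-(B)$ be the numbers of free jobs leaving and entering $B$.

A cell $B$ is *regular* if its vertices are interior and, for every full pair $(B,B')$, both $m(B,B')$ and $m(B',B)$ lie within a factor $1\pm\varepsilon$ of $\mu|B||B'|$. In that case
$$m^\pm(B)=(1+O(\varepsilon))\lambda|B|.$$
Link $i$ is *good* if job $i$ is free and $u_i,v_i$ lie in the same regular cell.

Link $I$ is good with probability $1-O(\eta)$, for the following reasons.

- Job $I$ is frozen with probability $O(\varepsilon)$.
- The cell of $u_I$ is irregular with probability $O(\eta)$. The border accounts for $O(d/L)$, and the Chernoff bound applies to the $O(\varepsilon^{-2})$ counts, whose means are at least $c\varepsilon^4M$.
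- By Lemma 1, link $I$ is longer than $\varepsilon^2d$ with probability $O(\varepsilon)$.
- The vertex $u_I$ is within distance $\varepsilon^2d$ of another cell with probability $O(\varepsilon)$.

Together with (8), this shows that $I,\sigma(I),\dots,\sigma^k(I)$ are distinct and good with probability $1-O(k\eta)$.

Condition on the lists, the frozen part of $\sigma$, and all the numbers $m(B,B')$. By Note 1, the free jobs form a uniform bijection with these counts. Its law is invariant under permuting the free origins, or the free destinations, within a cell. Therefore $k$ prescribed free jobs, using distinct entries of each list and going from $B_{l-1}$ to $B_l$ for $l=1,\dots,k$, are all present with probability at most
$$\prod_{l=1}^k\frac{m(B_{l-1},B_l)}{(m^+(B_{l-1})-k)(m^-(B_l)-k)}\tag{9}$$
when the cells are regular. Indeed, all prescriptions with these cells are equally likely. Their number is at least the product of the denominators, and any bijection realizes at most the product of the numerators.

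Now fix cells $B_0,\dots,B_k$. A sequence of distinct good links can follow these cells only if they are regular and consecutive pairs are full. There are then at most $m^+(B_0)\cdots m^+(B_{k-1})\,m^-(B_k)$ candidate sequences. By (9), and since $k/m^\pm(B_l)=O(\varepsilon)$, the probability that $I,\dots,\sigma^k(I)$ is one of them is at most
$$(1+O(k\varepsilon))\,\frac\lambda n\,\frac{|B_0|\cdots|B_k|}{D^k}=(1+O(k\eta))\,\frac{|B_0|\cdots|B_k|}{L^2D^k}.$$
The last fraction is the probability that the reference walk follows these cells. Thus, outside an event of probability $O(k\eta)$, our law is at most $1+O(k\eta)$ times that of the walk. This proves the first claim.

Two independent starting links give overlapping sequences with probability $O(k/n)$. The second claim follows by the same argument with $2k$ prescribed jobs. ♦

Lemma 3 covers only $k_0$ steps, but it also controls returns at later times.

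**Lemma 4** *We have $r_k=O(1/k)$ for $1\le k\le k_0$. There is also a number $\rho=o(1/\ln M)$ such that the average of $r_k$ over any $k_0$ consecutive positive integers is at most $\rho$.*

**Proof:** The reference walk is within distance $5d$ of its start after $k\le k_0$ steps with probability $O(1/k)$. To see this, allow steps equal to zero, which changes the probability by at most $k/D=O(1/k)$. Given the parities of the steps, the coordinates $t_1+t_2$ and $t_1-t_2$ perform independent walks, with steps uniform on the even or on the odd integers of $[-d,d]$. By the Berry–Esseen bound, each ends in $[-5d,5d]$ with probability $O(k^{-1/2})$.

Since $k\eta=O(1/k)$, Lemma 3 gives
$$r_k\le\Pr(|u_I-u_{\sigma^k(I)}|\le4d)=O(1/k),\qquad1\le k\le k_0.\tag{10}$$

Given $k_0$ consecutive integers, let $Z$ count those $l$ for which $|u_{\sigma^l(I)}-u_I|\le2d$. If $l<l'$ are both counted, then $|u_{\sigma^l(I)}-u_{\sigma^{l'}(I)}|\le4d$. As $\sigma^l(I)$ is uniform, this has probability $O(1/(l'-l))$ by (10). Hence $(\mathbb EZ)^2\le\mathbb EZ^2=O(k_0\ln k_0)$, and we may take $\rho=O(\sqrt{\ln k_0/k_0})$. ♦

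### Counting the subtours

**Proof of Theorem 1:** Fix $k$. We first find the limit of $Y_k/T$. Let $\xi_0,\dots,\xi_k$ be independent and uniform on the unit Manhattan ball, and put
$$\zeta=\xi_1+\dots+\xi_{k-1},\qquad g(z)=\Pr(|\xi_0+z+\xi_k|\le1).$$
The function $g$ is continuous and positive on the unit ball. For interior $u,v$ we have $\psi(u,v)/M=g((u-v)/d)+o(1)$ uniformly.

By Lemma 3, the vectors $(u_{\sigma^{l+1}(I)}-u_{\sigma^l(I)})/d$, $0\le l\le k$, converge jointly in law to $\xi_0,\dots,\xi_k$. Whp the links involved are distinct, have interior ends, and have length $o(d)$. Whp they also have positive length, because a given destination coincides with some origin with probability at most $\lambda$.

It follows that $M$ times the contribution of $j=I$ to $Y_k$ converges in law to
$$\frac{\mathbf 1\{|\zeta|\le1\}\ \mathbf 1\{|\xi_0+\zeta+\xi_k|\le1\}}{g(\zeta)}.$$
Conditioning on $\zeta$ shows that this variable has mean $\Pr(|\zeta|\le1)$. In the coordinates $t_1\pm t_2$, this probability is seen to be $q_k^2$.

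Now $Y_k/T$ is the average of these scaled contributions over $j$. They are bounded by (5), and two independent choices of $j$ give independent limits by Lemma 3. Hence $Y_k/T\to q_k^2$ in mean square.

A typical link with $\ell(i)=k$ has $N_i'/\psi_i=1+O(\varepsilon)$, so (6) and (8) give $\mathbb E|X_k-kC_k|=o(T)$. Let $\Delta=C_k/T-q_k^2/k$, and apply Lemma 2 with $\varphi(C_k/T)=\max\{-1,\min\{1,\Delta\}\}$. We obtain $\mathbb E\min\{\Delta^2,|\Delta|\}\to0$, and therefore $\mathbb E|\Delta|\to0$. This is the first assertion.

It remains to bound the number of subtours with more than $h$ jobs, for fixed $h$. This number is $\sum_{i:\ell(i)>h}1/\ell(i)$. Put $H=M\ln M$ and split the sum into four parts.

- The links with $\ell(i)>H$ contribute at most $n/H=o(T)$.
- The links that are not typical contribute $o(T)$ in expectation, by (6).
- A crowded link with $\ell(i)\le H$ satisfies $|u_{\sigma^l(i)}-u_i|\le2d$ for at least $cM$ values $1\le l\le H$. By Lemma 4 and Markov's inequality, the expected number of such links is $O(n\rho H/M)=o(n)$. Each contributes $O(1/M)$, for a total of $o(T)$.
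- By (7) and Lemma 4, the remaining ordinary links contribute in expectation
$$O(T)\sum_{h<k\le H}\frac{r_k}k=O(T)\Big(\frac1h+\rho\ln H\Big)=O(T/h)+o(T).$$

Letting first $L\to\infty$ and then $h\to\infty$ completes the proof. ♦

### The gap of the flow relaxation

The quality of the bound $z_F$ changes when $n$ passes $(L/d)^2$. Both $z_F$ and $z^*$ measure empty travel only.

**Theorem 2** *(a) Under (4), for any $\omega\to\infty$, whp*
$$z^*\le\Big(1+\omega\,\frac{\sqrt{\ln M}}M\Big)z_F .$$
*(b) If $n\to\infty$ and $M\to0$, then $z_F/z^*\to0$ in probability.*

**Proof:** (a) Order the origins by their distance from the corner $(1,1)$. Join each one, except the first, to a nearest earlier origin. This gives a spanning tree. Let $e$ be the length of the edge leaving the origin of a given job, with $e=0$ for the first origin.

Let $r\ge4$. If this origin is within distance $r$ of the corner, then $e\le2r$. Otherwise, move $\lceil r/2\rceil$ steps from it towards the corner. There are at least $cr^2$ vertices within distance $r/4$ of the point reached. All of them are closer to the corner and within distance $r$ of the origin. Hence $\Pr(e>2r)\le\exp(-c\lambda r^2)$. For $t$ a sufficiently large constant multiple of $\sqrt{\ln M/\lambda}$, this gives $\mathbb E\max\{e-t,0\}=O(\lambda^{-1/2}/M)$.

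Some $C-1$ edges of the tree connect the subtours. Traversing them in both directions, as in [10], produces a semitour. By Theorem 1,
$$\mathbb E(z^*-z_F)\le2t\,\mathbb EC+O(n\lambda^{-1/2}/M)=O\big(n\lambda^{-1/2}\sqrt{\ln M}/M\big).$$

For fixed $\gamma>0$, a given destination has an origin within distance $\gamma\lambda^{-1/2}$ with probability $O(\gamma^2)+o(1)$. Thus $z_F\ge\frac12\gamma n\lambda^{-1/2}$ with probability $1-O(\gamma^2)-o(1)$. The result follows from Markov's inequality on letting $\gamma\to0$.

(b) Letting each job follow itself shows that $z_F\le nd$. Put $r=M^{1/4}\lambda^{-1/2}\ge dM^{-1/4}$. A given destination is within distance $r$ of the origin of another job with probability $O(\lambda r^2)=o(1)$. In a tour, each job is followed by a different one, so whp $z^*\ge nr/2$. ♦

## 4 Dense instances

We now consider the polyhedron itself, so the results of this section do not depend on the costs. Put
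$$\Lambda=L/d,\qquad\alpha_L=\Lambda\lambda e^{-2\lambda}.$$

**Theorem 3** *Suppose that $\ln^3L\le d=o(L)$, $\lambda\ge1$, and $\alpha_L\to\alpha\in[0,\infty]$. Then*
$$\lim\Pr\big(\mathrm F(G)=\mathrm{SCP}(G)\big)=\lim\Pr\big(\mathrm{LP}(G)=\mathrm{SCP}(G)\big)=e^{-\alpha^2/4}.$$
*In particular, if $\lambda=\frac12(\ln\Lambda+\ln\ln\Lambda)+t$ for a fixed $t$, both limits equal $\exp(-e^{-4t}/16)$.*

**Note 2** The exactness is not explained by the jobs being connected. For $0<\alpha<\infty$, the expected number of R-sets formed by a single job with interior ends is asymptotic to $ne^{-4\lambda}\sim\alpha^2d^2/\lambda$, which tends to infinity.

The hypotheses of Theorem 3 are assumed in the two lemmas below.

### Twin pairs

A *twin pair* is a pair of interior vertices $u,v$ that is met by exactly two jobs, namely $(u,v)$ and $(v,u)$. Let $W$ be the number of twin pairs.

**Lemma 5** *If $\lambda\le\ln\Lambda$, then $\Pr(W=0)\to e^{-\alpha^2/4}$, and whp either $W=0$ or $\mathrm{LP}(G)\ne\mathrm{SCP}(G)$.*

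**Proof:** Here $\lambda\le d^{1/3}$ and $\mu\to0$. There are $(1+o(1))L^2D/2$ candidate pairs, and distinct twin pairs are disjoint. For fixed $r$, any $r$ disjoint candidates are all twin pairs with probability
$$\frac{n(n-1)\cdots(n-2r+1)}{|J|^{2r}}\Big(1-\frac{4rD-O(1)}{|J|}\Big)^{n-2r}\sim(\mu^2e^{-4\lambda})^r .$$
The $r$th factorial moment of $W$ is therefore asymptotic to $(\alpha_L^2/4)^r$. If $\alpha<\infty$, then $W$ converges to a Poisson variable of mean $\alpha^2/4$. If $\alpha=\infty$, then $W/\mathbb EW\to1$ in probability. This proves the first claim.

Call a twin pair $\{u,v\}$ *splitting* if $V\setminus\{u,v\}$ can be partitioned into sets $P$ and $Q$ such that

- each induces a connected subgraph of the grid and is adjacent to both $u$ and $v$,
- $b(P)=b(Q)=0$, and
- some job joins $P$ and $Q$.

Given such a pair, choose an integer solution of (1) and (3) supported inside $P$ and $Q$, using each edge inside them at least once in each direction. Add $1/2$ along a cycle that goes from $P$ through $u$ to $Q$ and returns through $v$. Call the result $x$.

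A set $S\in\mathcal S$ that divides $P$ or $Q$ satisfies (2). Any other $S\in\mathcal S$ has $P\cup Q$ on one side and $\{u,v\}$ on the other, and then $x(\delta^+(S))=1$. Thus $x\in\mathrm{LP}(G)$.

A semitour whose support is contained in that of $x$ passes through $u$ and $v$ equally often, because $b(P)=0$. By (2), it passes through each at least once. Since $x$ sends only $1/2$ through $u$, it is not a convex combination of semitours.

It now suffices to show that the expected number of twin pairs that are not splitting is $o(\mathbb EW)$. Candidates with $|u-v|<d^{0.9}$ form a vanishing fraction. Fix any other candidate and condition on its being a twin pair. The other $n-2$ jobs are then independent and uniform over the elements of $J$ that avoid $u$ and $v$.

By symmetry, suppose that $v$ is reached from $u$ by moving right and then up, with the horizontal part at least as long as the vertical one. Let $P_0$ be the set of inner vertices of this path. Let $R$ be the row of vertices immediately below the inner vertices of the horizontal part, so that $|R|\ge cd^{0.9}$. For every $R'\subseteq R$, the sets $P=P_0\cup R'$ and $Q=V\setminus(P\cup\{u,v\})$ satisfy the first condition. Whp some job joins $P_0$ to a vertex outside $P_0\cup R$, which gives the third.

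For the second condition, note that $b(P_0)$ has mean zero and variance $O(\lambda d)$. The number of jobs meeting a vertex $w\in R$ is binomial with mean $(2+o(1))\lambda$, so it is odd and at most $8\lambda$ with probability bounded away from zero. These jobs have independent uniform directions. Hence each of the events $b(w)=1$ and $b(w)=-1$ has probability at least $c/\sqrt\lambda$.

The numbers of vertices of $R$ of these two kinds have means at least $cd^{0.9}/\sqrt\lambda\ge cd^{0.7}$. Their variances are $O(\lambda d)$ by the Efron–Stein inequality. Since $\sqrt{\lambda d}\le d^{2/3}$, whp both numbers exceed $|b(P_0)|$. We can then choose $R'$ with $b(P)=0$, and $b(Q)=0$ follows. ♦

### Other obstructions

**Lemma 6** *If $\alpha<\infty$, then whp either $\mathrm F(G)=\mathrm{SCP}(G)$, or $\lambda\le\ln\Lambda$ and $W>0$.*

**Proof:** The hypothesis gives $\lambda\to\infty$ and $\Lambda=O(e^{2\lambda})$.

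*A large R-set.* Take a partition of mesh $\lfloor d/12\rfloor$ and a small constant $\gamma>0$. If $R$ is the union of two cells sharing a side, every pair of distinct vertices of $R$ belongs to $J$. A given partition of $R$ into two parts of size at least $\gamma|R|$ is crossed by no job with probability at most $\exp(-c\gamma\lambda|R|)$.

There are $O(L^2)$ sets $R$, each with at most $2^{|R|}$ partitions, and $|R|\ge cd^2$. So whp all these partitions are crossed. Each $R$ then has more than $(1-\gamma)|R|$ vertices in a single R-set. These R-sets coincide whenever two sets $R$ share a cell, so one R-set $V_1$ misses at most a fraction $3\gamma$ of every cell.

Call a set *thin* if at most $D/20$ of its vertices lie within distance $d$ of any given vertex. For $\gamma$ small enough, we have shown that whp $V\setminus V_1$ is thin.

*The form of an obstruction.* If $\mathrm F(G)\ne\mathrm{SCP}(G)$, some integer point of F$(G)$ violates (2). The jobs and the traversals in this point form a balanced directed multigraph. It has a component, with vertex set $S$, that contains a job and is disjoint from $V_1$. A balanced multigraph has no bridges. Consequently,

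- $S$ is thin and no job has exactly one end in $S$, and
- $S$ contains a spanning tree made of grid edges and jobs, and one further job.

We call such a set an *obstruction*, and estimate the expected number of obstructions with $s$ vertices.

*Counting obstructions.* For a thin set $S$, the number $w(S)$ of elements of $J$ with exactly one end in $S$ is at least $2\sum_{u\in S}(\deg(u)-D/20)$. The probability that $j$ prescribed jobs inside $S$ occur as distinct jobs, and that no job has exactly one end in $S$, is at most
$$\mu^j\big(1-w(S)/|J|\big)^{n-j}\le(e\mu)^je^{-\mu w(S)}.$$

Fix a root for the tree. There are at most $4^s$ shapes of ordered trees. Each child is attached by a grid edge in at most 4 ways, or by a job in at most $2D$ ways. The further job can be placed in at most $s^2$ ways. The sum of the factors $(e\mu)^j$ is therefore at most
$$4^s(4+2e\lambda)^{s-1}s^2e\mu\le(K\lambda)^s/D$$
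for an absolute constant $K$. The factor $1/D$ comes from the further job. It is the reason why the threshold depends on $L/d$ rather than on $L$.

A vertex at distance less than $d$ from exactly one side of the grid is a *side vertex*, and has degree at least $D/2$. A vertex at distance less than $d$ from two sides is a *corner vertex*. Choose the root to be a corner vertex if possible, and otherwise a side vertex if possible. The expected number of obstructions of size $s$ is then at most a constant times
$$\Lambda^2\big(K\lambda e^{-1.9\lambda}\big)^s+\Lambda\big(K\lambda e^{-0.9\lambda}\big)^s+\big(K\lambda e^{-0.4\lambda}\big)^s,\tag{11}$$
where the three terms correspond to interior, side, and corner roots.

Since $\Lambda=O(e^{2\lambda})$, the sum of (11) over $s\ge3$ tends to zero. The last term also tends to zero for $s=2$. If $\lambda>\ln\Lambda$, so do the first two, and the proof is complete in that case.

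*Obstructions with two vertices.* Suppose now that $\lambda\le\ln\Lambda$, so that $\lambda\le d^{1/3}$ and $\mu\to0$. Let $S=\{u,v\}$ contain no corner vertex. We have $w(S)=2\deg(u)+2\deg(v)-4$.

A side vertex at distance $h$ from the border has degree $D-(d-h)^2\ge D/2+dh$. Summing the resulting geometric series in $h$ gives
$$\sum_{u\text{ side}}e^{-2\mu\deg(u)}=O\Big(\frac{Ld\,e^{-\lambda}}\lambda\Big),\qquad\sum_{\substack{v\text{ not corner}\\|v-u|\le d}}e^{-2\mu\deg(v)}=O\Big(\frac{d^2e^{-\lambda}}\lambda\Big).$$
An obstruction needs one job if $u$ and $v$ are adjacent, and two otherwise. In both cases, the expected number of obstructions containing a side vertex is $O(\Lambda e^{-2\lambda})=O(\alpha_L/\lambda)=o(1)$.

Finally, let $u$ and $v$ be interior. Adjacent pairs contribute $O(L^2\mu e^{-4\lambda})=O(\alpha_L^2/\lambda)=o(1)$. If $u$ and $v$ are not adjacent, their component has no grid edge, so it contains equally many jobs in each direction. Those with at least four jobs contribute $O(L^2D\mu^4e^{-4\lambda})=O(\alpha_L^2\mu^2)=o(1)$. The only remaining possibility is a twin pair. ♦

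**Proof of Theorem 3:** Passing to subsequences, we may suppose that $\lambda>\ln\Lambda$ always holds or never holds. In the first case $\alpha_L\le\lambda e^{-\lambda}\to0$, and Lemma 6 shows that both probabilities tend to 1. In the second case, Lemma 5 gives
$$\Pr\big(\mathrm F(G)=\mathrm{SCP}(G)\big)\le\Pr\big(\mathrm{LP}(G)=\mathrm{SCP}(G)\big)\le\Pr(W=0)+o(1)=e^{-\alpha^2/4}+o(1).$$
This suffices when $\alpha=\infty$. When $\alpha<\infty$, Lemma 6 shows that the first probability is at least $\Pr(W=0)-o(1)$. ♦

## 5 Conclusions

For random short jobs on a grid, and within the stated ranges of $d$, the flow relaxation of the SCP goes through two transitions. Its bound becomes asymptotically tight once $n$ is much larger than $(L/d)^2$. From there on, as long as $n=o(L^2)$, the assignment has about $1.10\,(L/d)^2$ subtours. At $n\sim\frac12L^2\ln(L/d)$ the relaxation becomes the SCP polyhedron itself. Above this threshold, whp one minimum cost flow computation solves the instance for any nonnegative edge costs. These results agree qualitatively with the trends reported in [2].

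Three questions remain open. Our limit laws require $d$ to grow, so they do not cover fixed values such as those tested in [2]. Theorem 1 counts subtours, which only bounds from above the number of components of the flow solution, since different subtours may share grid vertices. Finally, Theorem 3 shows that the relaxations differ from SCP$(G)$ below the threshold, but it does not decide whether they have a gap for unit costs.
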